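# On the Fine-Grained Complexity of Clustering on the Line with Relaxed Size Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of splitting $n$ points of the line into $k$ clusters of minimum total weight, under the $\ell_1$ or $\ell_2$-norm, when all cluster sizes must lie in a finite set $\mathcal M$. For bounded $|\mathcal M|$, the algorithm of Goldwurm, Lin and Saccà finds the optimal weights for all $k$ in $O(n^2)$ time. We show how far this can be improved for polynomially bounded integer points. If $\mathcal M$ is a fixed arithmetic progression, $O(n\log n)$ time suffices. For every other fixed $\mathcal M$, such as $\{1,2,4\}$ or $\{1,3,4\}$, computing these weights has exactly the time exponent of $(\min,+)$-convolution, recently shown to be smaller than 2. For such sets, a single $k$ is at least as hard as verifying a lower bound on a $(\min,+)$-convolution. Finally, if $\mathcal M$ belongs to the instance and has $s\ge10$ elements, no exponent below $2-10/(s+1)$ is possible, even for a single $k$, unless the $k$-Cycle Hypothesis fails.

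**Keywords:** clustering on the line; cluster size constraints; fine-grained complexity; $(\min,+)$-convolution

## 1 Introduction

The $k$-Means and $k$-Medians problems ask for a partition of a point set into $k$ clusters that are as concentrated as possible around their centres. While $k$-Means is NP-hard already in the plane [14], both problems are easy on the line. There, an optimal clustering is a shortest path with $k$ edges in a graph whose weights satisfy the Monge inequality. This gives an $O(nk)$ algorithm on sorted input [17]. It also makes the optimal weight a convex function of $k$, which is the basis of faster methods [1,12], including the recent $O(n\log n)$ algorithm of Chi and Lian [7].

Constraints on the cluster sizes change the picture. Lower and upper bounds can be built into the dynamic program [15], but prescribing the multiset of sizes makes the problem NP-hard [6]. Goldwurm, Lin and Saccà [10,11] studied a relaxed version, RSC-1, in which each size must belong to a given set $\mathcal M$ of $s$ integers. They solved it in $O(n(ks+n))$ time for the $\ell_1$ and $\ell_2$-norm, hence in quadratic time for bounded $s$. We know of no earlier subquadratic algorithm for arbitrary fixed $\mathcal M$, and of no earlier lower bound with exponent above 1.

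Shortest paths with a prescribed number of edges have also been studied in general graphs. Axiotis and Tzamos [5] identify classes where the factor $k$ can be removed from the running time. Kociumaka and Polak [13] prove hardness, among others by a reduction from $(\min,+)$-convolution in which the number of edges carries an index. We use this idea too. In RSC-1, however, a reduction cannot choose its graph: the edges are dictated by $\mathcal M$, and their weights by the points.

In this work we first classify all fixed finite sets $\mathcal M$, for both norms and polynomially bounded integer points. If $\mathcal M$ is an arithmetic progression, the optimal weights for all $k$ can be found in $O(n\log n)$ time. Otherwise convexity fails completely: up to an affine change and rounding, every integer sequence of length $N$ occurs as the sequence of optimal weights of $O(N)$ points along a progression of values of $k$. It follows that computing all optimal weights has the same exponent as $(\min,+)$-convolution, which is below 2 by a result of Alman and Vassilevska Williams [2].

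We then let $\mathcal M$ belong to the instance. Under the $k$-Cycle Hypothesis [4], the exponent 2 of [10] cannot be lowered by more than $10/(s+1)$, for any $s\ge 10$. The classification of fixed sets does not depend on this hypothesis.

## 2 Problem definition

Throughout, $p\in\{1,2\}$. The *weight* of a cluster $A\subset\mathbb R$ is $W_p(A)=\min_c\sum_{a\in A}|a-c|^p$, and that of a clustering is the sum over its clusters. An *$\mathcal M$-clustering* is a partition whose parts have sizes in $\mathcal M$. We write $Z_X(k)$ for the least weight of an $\mathcal M$-clustering of $X$ with $k$ clusters, or $\infty$ if there is none.

**RSC-1 Problem** (with $\ell_p$-norm).
*Given a set $X$ of $n$ points of the line, an integer $k$ and a finite set $\mathcal M$ of positive integers, find an $\mathcal M$-clustering with $k$ clusters and weight $Z_X(k)$, if one exists.*

For fixed $\mathcal M$ we call this problem **$\mathcal M$-RSC-1**. The problem **$\mathcal M$-Profile** asks for all values $Z_X(1),\dots,Z_X(n)$. When $\mathcal M$ is fixed, hidden constants may depend on it. We put $L=\max\mathcal M$. Sets with one or two elements count as arithmetic progressions.

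We compare these problems with two problems on integer sequences of length $N$.

- **MinConv:** given $f,f'$, compute $(f\oplus f')_t=\min_{i+j=t}(f_i+f'_j)$ for all $t$.
- **MinTriple:** given $f,f',f''$ and one index $t$, compute $(f\oplus f'\oplus f'')_t$.

We use the word RAM with logarithmic word length. Input numbers are polynomially bounded integers, and time bounds are meant to hold for each fixed polynomial. Algorithms are deterministic except in Section 5.

Let $X=\{x_1<\dots<x_n\}$, with *gaps* $g_i=x_{i+1}-x_i$, and let $U(i,j)=W_p(\{x_{i+1},\dots,x_j\})$. Consider the graph on $0,\dots,n$ with an edge $(i,j)$ of *length* $j-i$ and weight $U(i,j)$ whenever $j-i\in\mathcal M$. By the String Property [6], for any prescribed sizes some optimal clustering consists of runs of consecutive points. Hence $Z_X(k)$ is the least weight of a path from $0$ to $n$ with $k$ edges.

In terms of the gaps,

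$$U(i,i+m)=\begin{cases}\displaystyle\sum_{u=1}^{m-1}\min(u,m-u)\,g_{i+u}&(p=1),\\[2mm]\displaystyle\frac1m\sum_{u,v=1}^{m-1}\min(u,v)\,(m-\max(u,v))\,g_{i+u}\,g_{i+v}&(p=2).\end{cases}\tag{1}$$

Thus the weight of an edge is a homogeneous polynomial of degree $p$, with positive coefficients, in its *inner gaps* $g_{i+1},\dots,g_{i+m-1}$. If these all equal 1, the weight is

$$w_m=\lfloor m^2/4\rfloor\quad(p=1),\qquad w_m=(m^3-m)/12\quad(p=2).$$

The increments $w_m-w_{m-1}$ are nondecreasing, and no three of them are equal. We also use the Monge inequality (see [7, Sec. 6.1] for both norms):

$$U(i,j')+U(i',j)\le U(i,j)+U(i',j')\qquad(i\le i'<j'\le j).\tag{2}$$

## 3 Divide and conquer for fixed size constraints

Let $Z_{ij}(h)$ be the least weight of a path from $i$ to $j$ with $h$ edges. The following lemma adapts the usual exchange argument for Monge graphs [1].

**Lemma 1.** *Let $\mathcal M=\{a,a+e,\dots,L\}$ with $e\ge1$, and let $t=e/\gcd(a,e)$. The values of $h$ for which $Z_{ij}(h)$ is finite form a progression of difference $t$, possibly empty, and $Z_{ij}$ is convex along it.*

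*Proof.* A path with $h$ edges exists exactly when $ha\le j-i\le hL$ and $ha\equiv j-i\pmod e$. This gives the first claim.

Let $(u_0,\dots,u_{h-t})$ and $(v_0,\dots,v_{h+t})$ be optimal paths from $i$ to $j$. The difference $v_{r+t}-u_r$ is a multiple of $e$. It is positive for $r=0$ and negative for $r=h-t$. So for some $r$,

$$u_r\le v_{r+t}<v_{r+t+1}<u_{r+1}.$$

Replace these two nested edges by $(u_r,v_{r+t+1})$ and $(v_{r+t},u_{r+1})$. The new lengths lie between the old ones and are congruent to $a$ modulo $e$, so they belong to $\mathcal M$. We obtain two paths with $h$ edges each, and (2) yields $2Z_{ij}(h)\le Z_{ij}(h-t)+Z_{ij}(h+t)$. □

**Theorem 2.** *Fix $p\in\{1,2\}$ and a finite set $\mathcal M$. Then $\mathcal M$-Profile and $\mathcal M$-RSC-1 can be solved*

*i) in $O(n\log n)$ time, if $\mathcal M$ is an arithmetic progression;*

*ii) in $O(n^\alpha)$ time, if $\alpha>1$ and MinConv can be solved in $O(N^\alpha)$ time.*

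*Proof.* Sort the points and multiply all weights by $L!$ to make them integers. For an interval of vertices, we compute the sequences $Z_{ij}$ with $i$ among its first $L$ vertices and $j$ among its last $L$. Intervals of fewer than $4L$ vertices are handled directly.

A longer interval is split into halves. A path from $i$ to $j$ uses exactly one edge $(i',j')$ between the halves, so

$$Z_{ij}(h)=\min_{(i',j')}\big(U(i',j')+(Z_{ii'}\oplus Z_{j'j})(h-1)\big).$$

This takes $O(1)$ convolutions, in which $\infty$ can be represented by a large integer. Summing over the recursion gives the bound in *ii)*.

In case *i)*, Lemma 1 shows that both operands are convex along progressions with the same difference. Their convolution is obtained in linear time by merging their sorted lists of increments, for a total of $O(n\log n)$.

An optimal path for a given $k$ is recovered by descending the recursion and scanning for a minimizing split, in $O(n\log n)$ time. □

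## 4 Hardness outside arithmetic progressions

In this section $\mathcal M$ is a fixed finite set that is not an arithmetic progression.

The aim is to build a periodic point set with two competing periodic clusterings. They have different numbers of clusters per period, they tie when each cluster is charged a suitable price, and switching from one to the other and back is costly. A clustering that switches once then records the place of the switch in its number of clusters. Small perturbations let us assign a cost of our choice to each place.

Almost all clusters will have one *base* size $b\in\mathcal M$, where $b\ge3$ and $b>\min\mathcal M$. Edges of length $b$ preserve the residue modulo $b$. All other edges are called *jumps*.

### 1) Choice of the base

Vectors are indexed by $\mathbb Z_b$. We call the case "$p=1$ and $b$ even" *degenerate*. In that case, let $\mathcal V$ be the space of real vectors $V$ such that $V_r+V_{r+b/2}$ does not depend on $r$. Otherwise, let $\mathcal V$ contain all real vectors.

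For $z>0$ put

$$D_m(z)=zw_m+1-\frac mb\,(zw_b+1).$$

We say that $z$ is *admissible* if $D_m(z)>0$ for all $m\in\mathcal M\setminus\{b\}$. A size $m\in\mathcal M$ with $m\not\equiv0\pmod b$ is *selectable* if there are an admissible $z$ and a vector $\Phi\in\mathcal V$ such that

$$D_{m'}(z)+\Phi_r-\Phi_{r+m'}\ge0\qquad(r\in\mathbb Z_b,\ m'\in\mathcal M\setminus\{b\}),\tag{3}$$

with equality exactly for $(r,m')=(0,m)$. Rotating $\Phi$ moves the equality to any desired residue.

**Lemma 3.** *There is a base $b$ for which one of the following holds:*

*i) some selectable size $m$ has $\gcd(m,b)>1$;*

*ii) two selectable sizes $m,m'$ are coprime to $b$ and satisfy $|m'-b|<|m-b|$.*

*Proof.* Consider a base $b$, its predecessor $a$ in $\mathcal M$, and its successor $c$ if there is one. Put

$$\sigma_a=\frac{w_b-w_a}{b-a},\qquad \sigma_c=\frac{w_c-w_b}{c-b},$$

with $\sigma_c=\infty$ if $b=L$. Suppose that $b=L$ or $c-a\ge3$, so that $\sigma_a<\sigma_c$. For $\sigma_a<\sigma<\sigma_c$ let

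$$h_m=w_m-w_b-\sigma(m-b).$$

This is a convex function of $m$ that vanishes at $b$ and is positive on $\mathcal M\setminus\{b\}$. Since $\sigma>\sigma_a\ge w_b/b$, the number $z=1/(\sigma b-w_b)$ is positive. It satisfies $D_m(z)=zh_m$, so it is admissible.

We claim that each neighbour $m\in\{a,c\}$ with $m\not\equiv0\pmod b$ is selectable. For $\sigma$ close to $\sigma_m$, convexity makes $D=D_m(z)$ strictly smaller than every other $D_{m'}(z)$ with $m'\in\mathcal M\setminus\{b\}$. Set

$$\Phi_0=-D/2,\qquad\Phi_m=D/2.\tag{4}$$

In the degenerate case also set $\Phi_{b/2}=D/2$ and $\Phi_{m+b/2}=-D/2$. All other entries are zero. These assignments are consistent, and $\Phi\in\mathcal V$.

No two entries differ by more than $D$. So (3) holds, and equality requires $m'=m$. Besides $r=0$, the only candidate is $r=m+b/2$ in the degenerate case. Equality there requires $2m+b/2\in\{m,b/2\}$ modulo $b$, which forces $m\equiv b/2$ and hence $r=0$. This proves the claim.

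If two consecutive elements $a<b$ of $\mathcal M$ have a common factor, then $b-a\ge2$ and the claim gives *i)*. So assume that consecutive elements are coprime. There are three consecutive elements $a<b<c$ with $b-a\ne c-b$. If some such triple has $b\ge3$, the claim gives *ii)*.

Otherwise the only such triple begins with $1,2$. Then $\mathcal M$ consists of 1 and a progression $2,2+u,\dots,L$ with at least two terms, where $u\ge3$ is odd. Take the odd base $b=u+2$. Size 2 is selectable by the claim, so for *ii)* it suffices to show that size 1 is selectable.

Choose $\sigma=(w_{b+u}-w_2)/(2u)$. Then $h_2=h_{b+u}=:h>0$, and direct computation gives

$$h=\frac{u^2+1}4,\quad h_1-h=\frac u2\quad(p=1);\qquad h=\frac{bu^2}4,\quad h_1-h=\frac{3b^2+u^2-7}{12}\quad(p=2).$$

In both cases $h<h_1<2h$, because $u\ge3$. By convexity, $h_{b+ju}\ge jh$ for $j\ge1$.

Define $\Phi$ by (4) with $m=1$ and $D=D_1(z)$. If $(r,r+m')\not\equiv(0,1)$, then $\Phi_{r+m'}-\Phi_r\le D/2<D_{m'}(z)$. Moreover, neither $2$ nor $b+u$ is congruent to 1 modulo $b$. Hence a size $m'\ne1$ with $m'\equiv1$ equals $b+ju$ for some $j\ge2$, and satisfies $D_{m'}(z)>D$. So size 1 is selectable. □

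### 2) A schedule for two tokens

Place two tokens on distinct residues modulo $b$. A *move* takes one token from $r$ to an unoccupied residue $r+m$, where $m$ is selectable. The *shift* of the move is the integer $m-b$. A position is *antipodal* if we are in the degenerate case and the tokens differ by $b/2$.

A *schedule* is a finite sequence of moves such that:

a) each token ends where it started, and this position is not antipodal;

b) the two tokens have different total shifts;

c) a move of size $m$ into an antipodal position has $2m\not\equiv0\pmod b$, and the next move has the same token and the same size.

**Lemma 4.** *The base given by Lemma 3 admits a schedule.*

*Proof.* Let $d\in\mathbb Z_b$ be the residue of the first token minus that of the second. A move of size $m$ adds $m$ to $d$ or subtracts it, according to the token. It suffices to bring $d$ back to its initial value, since $b$ repetitions then bring back both tokens.

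In case *i)* put $e=\gcd(m,b)$, so that $b\ge2e\ge4$. Start from $d=1$ and move the first token $b/e$ times with size $m$. We always have $d\equiv1\pmod e$, so the tokens never meet. Only the first token has nonzero shift. If $d=b/2$ occurs, then $e=2$ and $b/2$ is odd. As $m$ is even and $m\not\equiv0$, we get $2m\not\equiv0\pmod b$.

In case *ii)* the nonzero residues are $m,2m,\dots,(b-1)m$. Moves of size $m$ by one token take $d$ along this list in one direction, and moves by the other token in the opposite direction. Start from $d=m'$.

- If $b\ne4$, make one move of size $m'$ to reach $d=2m'$. Neither $m'$ nor $2m'$ is $0$ or $b/2$ modulo $b$. Return along the list, in $t\ge1$ moves. The total shifts differ by $(m'-b)\pm t(m-b)\ne0$.
- If $b=4$, make two moves of size $m'$ to reach $d=3m'$, and return by two moves of size $m$. The total shifts differ by $2(m'-b)\pm2(m-b)\ne0$.

Antipodal positions occur only inside runs of equal moves, and $2m,2m'\not\equiv0\pmod b$. □

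### 3) A periodic set with two competing clusterings

By (1), the derivative of $U(i,i+b)$ with respect to $g_{i+u}$, at unit gaps, is

$$K(u)=\min(u,b-u)\quad(p=1),\qquad K(u)=u(b-u)\quad(p=2).$$

Define a linear operator on vectors by $(K\gamma)_r=\sum_{u=1}^{b-1}K(u)\gamma_{r+u}$.

**Lemma 5.** *The range of $K$ is $\mathcal V$.*

*Proof.* The eigenvectors are $(\omega^r)_r$ with $\omega^b=1$, and the eigenvalues are $\hat K(\omega)=\sum_uK(u)\omega^u$. Clearly $\hat K(1)>0$. For $\omega\ne1$, taking cyclic second differences gives

$$(\omega+\omega^{-1}-2)\hat K(\omega)=\begin{cases}2-\omega^{\lfloor b/2\rfloor}-\omega^{\lceil b/2\rceil}&(p=1),\\2b&(p=2).\end{cases}$$

This vanishes exactly when we are in the degenerate case and $\omega^{b/2}=1$. The other eigenvectors span the complexification of $\mathcal V$. □

Given positive gaps $(g_i)_{i\in\mathbb Z}$ of period $\ell>L$, let $G_\ell$ be the graph on $\mathbb Z_\ell$ with edges $(i,i+m)$, $m\in\mathcal M$, weighted by (1). For a cycle $C$, we denote by $|C|$, $\operatorname{len}(C)$ and $U(C)$ its number of edges, total length and total weight.

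**Proposition 6.** *There are positive rational gaps of some period $\ell$, rationals $\lambda,\mu$, and vertex-disjoint cycles $P,Q$ of length $\ell$ in $G_\ell$, with $|P|\ne|Q|$, such that every simple cycle $C$ satisfies*

$$U(C)+\lambda|C|-\mu\operatorname{len}(C)\ge0,$$

*with equality exactly for $C=P$ and $C=Q$.*

*Proof.* Take a schedule with $T$ moves. Let move $\nu$ start from residue $r_\nu$ and have size $m_\nu$, and let $R_\nu$ be the pair of residues occupied after it. We lay the schedule out along a time variable $t\in\mathbb R/T\mathbb Z$.

*Step 1: gates.* Fix an admissible $z_0$. Let $(z^\nu,\Phi^\nu)$ satisfy (3) with equality exactly at $(r_\nu,m_\nu)$. On the *gate* $I_\nu=[\nu-\frac23,\nu-\frac13]$ put

$$(z(t),\Phi(t))=(1-\theta_\nu(t))\,(z_0,0)+\theta_\nu(t)\,(z^\nu,\Phi^\nu).$$

Here $\theta_\nu$ is smooth, takes values in $[0,1]$, is supported in the interior of $I_\nu$, and equals 1 at its centre. Outside the gates put $(z(t),\Phi(t))=(z_0,0)$. For $m\in\mathcal M\setminus\{b\}$ let

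$$E_{r,m}(t)=D_m(z(t))+\Phi_r(t)-\Phi_{r+m}(t).$$

This expression is affine in $(z,\Phi)$, so it is nonnegative. It is bounded below by a positive constant unless $t\in I_\nu$ and $(r,m)=(r_\nu,m_\nu)$ for some $\nu$. For that pair it vanishes at the centre of $I_\nu$.

*Step 2: filters.* Suppose $R_\nu$ is not antipodal. Define $V^\nu_r=0$ on $R_\nu$, $V^\nu_r=2$ on $R_\nu+b/2$ in the degenerate case, and $V^\nu_r=1$ elsewhere. Then $V^\nu\in\mathcal V$. On $[\nu-\frac16,\nu+\frac16]$ let $F(t)$ be $V^\nu$ times a nonzero, nonnegative smooth function supported there. We call this the *filter* at time $\nu$. Everywhere else let $F(t)=0$.

*Step 3: gaps.* By Lemma 5 there is a smooth periodic vector function $\gamma$ with

$$z(t)\,K\gamma(t)=b\,\Phi'(t)+F(t).\tag{5}$$

Let $\ell$ be a large multiple of $b$, and put $\varepsilon=T/\ell$. Hidden constants below do not depend on $\ell$. Choose positive rational gaps of period $\ell$ with

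$$g_i=z(\varepsilon i)^{1/p}\,\big(1+\varepsilon\gamma_i(\varepsilon i)\big)+O(\varepsilon^2).$$

For a cycle $C$ of length $\ell$, the polynomial $U(C)$ involves exactly the gaps $g_i$ with $i\notin C$. Distinct such cycles therefore have distinct polynomials, and we choose the gaps so that they also have distinct weights.

Define the *cost* of an edge by $c(i,j)=U(i,j)+1-\Psi(j)+\Psi(i)$, where

$$\Psi(i)=\frac1{\varepsilon b}\int_0^{\varepsilon i}\big(z(t)w_b+1\big)\,dt+\Phi_i(\varepsilon i).$$

Costs have period $\ell$. For some constant $\mu_0$, every cycle satisfies $c(C)=U(C)+|C|-\mu_0\operatorname{len}(C)$.

Let the *time* of the edge $(i,i+m)$ be $t=\varepsilon(i+m/2)$. Then

$$c(i,i+m)=\begin{cases}E_{i,m}(t)+O(\varepsilon)&(m\ne b),\\ \varepsilon F_i(t)+O(\varepsilon^2)&(m=b).\end{cases}\tag{6}$$

The first line holds because all inner gaps are $z(t)^{1/p}+O(\varepsilon)$. For the second, expand

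$$g_{i+u}=z(t)^{1/p}\Big(1+\varepsilon\Big(u-\frac b2\Big)\frac{z'(t)}{p\,z(t)}+\varepsilon\gamma_{i+u}(t)\Big)+O(\varepsilon^2).$$

Since $K(u)=K(b-u)$, we have $\sum_uK(u)(u-b/2)=0$. Therefore

$$U(i,i+b)=z(t)\big(w_b+\varepsilon(K\gamma(t))_i\big)+O(\varepsilon^2).$$

By the midpoint rule, $\Psi(i+b)-\Psi(i)=z(t)w_b+1+\varepsilon b\,\Phi'_i(t)+O(\varepsilon^2)$. Subtracting and using (5) proves (6).

*Step 4: cheap cycles.* This step uses only (6). Call a jump *proper* if, for some $\nu$, its time lies in $I_\nu$, it starts from residue $r_\nu$, and it has length $m_\nu$. A cycle *follows* a token if it has length $\ell$, is on the token's initial residue at time 0, and its jumps are exactly one proper jump for each move of that token.

Let $C$ be a simple cycle with $q$ improper jumps. It has at most $\ell$ edges, so it passes each gate at most $L$ times. Two proper jumps in one pass through a gate are separated by an improper one, since $m_\nu\not\equiv0$. Thus $C$ has at most $TL+q$ proper jumps.

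Its edges of length $b$ contribute a total error $O(\ell\varepsilon^2)=O(\varepsilon)$ in (6). So, for a constant $\eta>0$,

$$c(C)\ge(\eta-O(\varepsilon))\,q+\sum\varepsilon F_i(t)-O(\varepsilon),\tag{7}$$

where the sum ranges over those edges.

Suppose $c(C)\le0$ and $\ell$ is large. Then $q=0$, so the residue is constant between gates. Crossing the filter at time $\nu$ on a residue $r\notin R_\nu$ adds $b^{-1}\int_{\nu-1/6}^{\nu+1/6}F_r+O(\varepsilon)$ to the sum in (7), and this integral is a positive constant. Hence $C$ crosses every filter on an occupied residue.

There is a filter at time 0, so $C$ starts on the residue of a token. We check by induction, from one filter to the next, that it stays with that token.

- Suppose one move separates the filters. Its starting residue is vacant afterwards, so a cycle on the moving token must jump. A cycle on the other token has no proper jump available.
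- Otherwise, by c), two moves $r\to r+m\to r+2m$ separate the filters. Both $r$ and $r+m$ are vacant afterwards, so a cycle on the moving token must make both jumps. A cycle on the other token can make neither.

After one period $C$ is back at its starting vertex. Thus every simple cycle that follows no token has positive cost.

Conversely, each token is followed by a cycle of cost $O(\varepsilon)$, obtained by jumping as close as possible to the centres of the gates. By (7), the cheapest cycle following that token has cost $O(\varepsilon)$ in absolute value.

*Step 5: the tie.* A cycle following a token of total shift $S$ has $(\ell-S)/b$ edges. Let $P$ and $Q$ be the cheapest cycles following the first and the second token. They are unique by the choice of the gaps, and $|P|\ne|Q|$ by b). They are vertex-disjoint: between times $\nu-1$ and $\nu$, one uses only the residues $r_\nu$ and $r_\nu+m_\nu$, and the other uses neither.

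Add $\xi(1-m/b)+\zeta m/\ell$ to the cost of every edge of length $m$. For a cycle following a token of total shift $S$, this adds $\zeta-\xi S/b$. The two shifts are distinct constants, so some $\xi,\zeta=O(\varepsilon)$ give both $P$ and $Q$ cost zero.

The other cycles following a token now have positive cost. The new costs still satisfy (6), so Step 4 shows that all remaining simple cycles have positive cost too.

The new cost of a cycle has the form $U(C)+\lambda|C|-\mu\operatorname{len}(C)$. The numbers $\lambda,\mu$ are rational, being determined by $U(P)+\lambda|P|=U(Q)+\lambda|Q|=\mu\ell$. □

### 4) Encoding a sequence

**Proposition 7.** *There is an integer $\Delta\ne0$, depending only on $\mathcal M$ and $p$, with the following property. Given integers $H\ge1$ and $f_1,\dots,f_N\in[0,H]$, where $N\ge2$, one can compute in $O(N\log(NH))$ arithmetic operations a set $X$ of $O(N)$ integers bounded by $(NH)^{O(1)}$, an integer $k_0$, and rationals $\tau'>0,\lambda',\Gamma$, such that*

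$$Y(k)=\big(Z_X(k)+\lambda'k-\Gamma\big)/\tau'$$

*satisfies:*

*i) $|Y(k_0+t\Delta)-f_t|\le\frac1{10}$ for $t=1,\dots,N$;*

*ii) for every $k$, either $Y(k)\ge H-\frac1{10}$, or some $t\in\{1,\dots,N\}$ has $|k-k_0-t\Delta|<|\Delta|/3$ and $Y(k)\ge f_t-\frac1{10}$.*

*For given $N$ and $H$, the numbers $k_0,\tau',\lambda'$ do not depend on $f$.*

*Proof.* We first assume $\gcd\mathcal M=1$ and construct real points for which the claims hold with no error term.

Take the data of Proposition 6, numbered so that $0\in P$. The graph $G_\ell$ is strongly connected. There is a rational function $\pi$ on $\mathbb Z_\ell$ such that

$$c(i,j)=U(i,j)+\lambda-\mu(j-i)+\pi_i-\pi_j$$

is zero on the edges of $P$ and $Q$ and positive on all others. To obtain it, subtract a small positive rational from $U(i,j)+\lambda-\mu(j-i)$ on the other edges. This creates no negative cycle, and we let $\pi$ be the distance from a fixed vertex.

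Let $\kappa$ be the least cost of a walk from $P$ to $Q$. By rationality, there is a rational $\delta>0$ such that every such walk costs $\kappa$ or at least $\kappa+\delta$. Call the walks of cost $\kappa$ *tight*. A tight walk follows $P$, then a *bridge* with no inner vertex in $P\cup Q$, and then follows $Q$. A bridge repeats no vertex, so its length is at most $\ell L$.

View $P$ and $Q$ as infinite periodic paths on $\mathbb Z$. Fix a tight path from $0$ to a vertex $y\in Q$, and put

$$B=4\ell(y+2\ell L),\qquad n=(N+1)B+y,\qquad\tau=\delta/(NH).$$

Take $n$ points with the periodic gaps, and call $[tB,tB+y]$ *block* $t$. For each $t=1,\dots,N$ we widen two gaps:

- the gap at $tB\in P$, so that the edge of $Q$ passing over it gains weight $\tau(H-f_t)$;
- the gap at $tB+y\in Q$, so that the edge of $P$ passing over it gains the same amount.

By (1) this is possible, and no edge becomes lighter. Each edge of $P$ or $Q$ has at most one widened inner gap.

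Let $S=\sum_t(H-f_t)\le NH$. For a path from $0$ to $n$, let $c$ be its cost before widening and let $G\ge0$ be its gain in weight. Define its *value* as

$$(c-\kappa+G)/\tau-S+H.$$

For a path with $k$ edges and new weight $W$, this equals $(W+\lambda k-\Gamma)/\tau$, where $\Gamma$ does not depend on the path.

A tight path gains $\tau(H-f_t)$ at each block $t$ that its bridge, viewed as an interval, does not meet. The bridge meets at most one block. So there are three cases.

- The path is not tight. Its value is at least $\delta/\tau-S+H\ge H$.
- It is tight and its bridge meets no block. Its value is $H$.
- It is tight and its bridge meets block $t$. Its value is at least $f_t$.

Let $\Pi_t$ follow $P$ to $tB$, then a translate of the fixed tight path to $tB+y$, and then $Q$. It visits both ends of block $t$, so it gains nothing there and has value exactly $f_t$. It has $k_0+t\Delta$ edges, where $k_0$ is independent of $t$ and $\Delta=(|P|-|Q|)B/\ell$.

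A path in the third case agrees with $\Pi_t$ outside an interval of length at most $y+2\ell L<|\Delta|/3$. Their numbers of edges therefore differ by less than $|\Delta|/3$. This proves *i)* and *ii)* without error.

If $e=\gcd\mathcal M>1$, perform the construction for $\mathcal M/e$ and repeat every point $e$ times. All vertices of a path from 0 are then multiples of $e$, and all path weights are multiplied by $e$.

Finally, round every gap to a positive multiple of $1/J$, with error $O(1/J)$. This also separates repeated points. All gaps are $O(1)$, so by (1) every path weight changes by $O(N/J)$. An integer $J=\Theta(N^2H)$, chosen independently of $f$, makes this at most $\tau/10$. The widened gaps are found to this precision by bisection, and scaling by $J$ gives integer points. □

Taking $f=(0,1,0)$ shows that $Z_X$ need not be convex on the set where it is finite. With Lemma 1, this convexity holds for all $X$ if and only if the set of sizes is an arithmetic progression.

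**Theorem 8.** *Fix $p\in\{1,2\}$, a finite set $\mathcal M$ that is not an arithmetic progression, and $\alpha>1$. For polynomially bounded integer inputs:*

*i) $\mathcal M$-Profile can be solved in $O(n^\alpha)$ time if and only if MinConv can be solved in $O(N^\alpha)$ time;*

*ii) if $\mathcal M$-RSC-1 can be solved in $O(n^\alpha)$ time, then MinTriple can be solved in $O(N^\alpha)$ time.*

*Proof.* One direction of *i)* is Theorem 2. For the other claims, suppose we are given $j\in\{2,3\}$ sequences, shifted to have entries in $[0,H_0]$. Encode each by Proposition 7 with $H=3H_0+1$, obtaining functions $Y_1,\dots,Y_j$.

Place the $j$ point sets so far apart that any cluster meeting two of them outweighs every clustering that keeps them separate. A polynomial distance suffices. For $j\le t\le jN$, there is a clustering with $k=jk_0+t\Delta$ clusters that keeps them separate. The optimal weight for this $k$ therefore determines, by a known affine change, the number

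$$\min_{k_1+\dots+k_j=k}\ \big(Y_1(k_1)+\dots+Y_j(k_j)\big).\tag{8}$$

Let $v\le3H_0$ be entry $t$ of the convolution of the $j$ sequences. By Proposition 7 *i)*, (8) is at most $v+0.3$. Every summand is at least $-0.1$, so in a minimizing split none reaches $H-0.1$.

By Proposition 7 *ii)*, each $k_i$ then differs from some $k_0+t_i\Delta$ by less than $|\Delta|/3$. This forces $\sum_it_i=t$, so (8) is at least $v-0.3$. Rounding recovers $v$.

For $j=2$, one profile gives the whole convolution. For $j=3$, one optimal clustering solves MinTriple. The instance has $O(N)$ points and is built in $O(N\log N)$ time. □

By [2], MinConv has a deterministic algorithm with exponent below 2. By Theorem 2, so do $\mathcal M$-Profile and $\mathcal M$-RSC-1 for every fixed $\mathcal M$.

In the other direction, MinTriple includes testing whether $f\oplus f'$ dominates a third sequence. An $O(N^\alpha)$ algorithm for this test gives an $N^{1+\alpha/2+o(1)}$ algorithm for MinConv [8]. Hence a near-linear algorithm for $\mathcal M$-RSC-1, for even one set covered by Theorem 8, would solve MinConv in $N^{3/2+o(1)}$ time.

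## 5 A near-quadratic lower bound for sizes given in the instance

We use the hypothesis of Ancona et al. [4] in the following form. The cycle length is called $q$ to avoid a clash of notation.

**$k$-Cycle Hypothesis.** *For every $\varepsilon>0$ there is an integer $q$ such that no randomized algorithm decides in $O(N^{2-\varepsilon})$ time whether a directed graph with $N$ edges contains a simple cycle with $q$ edges.*

Fix $q$ and an integer $d\ge1$. We reduce this problem to RSC-1 with $d+4$ sizes. The graph is first routed through a grid, as is common in geometric lower bounds (see for instance [9]). The grid is then projected to the line, where the prescribed number of clusters forces a walk to end at the vertex where it began.

### 1) From cycles to bit programs

Following [3], colour the vertices at random with $\mathbb Z_q$ and keep the edges that increase the colour by one. A given $q$-cycle survives with probability at least $q^{-q}$, and every remaining closed walk with $q$ edges is a simple cycle. So it suffices to detect such walks.

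A *bit program* is a sequence of relations $R_1,\dots,R_r$ on $h$-bit strings, each of one of three types:

- a *test* is a subset of the identity;
- a *guess* requires a specified bit to be 0 and may change it to 1;
- an *erasure* sets a specified bit to 0.

A *run* is a sequence $u_0,\dots,u_r$ with $(u_{t-1},u_t)\in R_t$ for all $t$. It is *closed* if $u_r=u_0$.

We express the edge relation by such a program. Discard isolated vertices. For each vertex take one binary tree on its outgoing edges and one on its incoming edges, both of depth $\lceil\log_2N\rceil$, allowing nodes with one child. This writes the edge relation as a composition of $O(\log N)$ relations between sets of $O(N)$ elements, each a union of two partial injections. Number the elements of every set by bit strings, always using the same numbering for the vertices.

Extend the partial injections to permutations. To apply a union of two, guess a selector bit, test that the string lies in the domain of the selected injection, apply the selected permutation, and erase the selector. The third operation is a single permutation of the strings extended by the selector.

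By the routing of Beneš networks (see [16]), any permutation of $\{0,1\}^j$ is a composition of $2j-1$ permutations, each altering only one specified bit. The decomposition can be found in $O(j2^j)$ time.

A map altering one bit is implemented with a spare bit, normally 0. Guess the spare bit and test that it holds the new value. Then erase the target bit, guess it, test that the two agree, and erase the spare bit.

Begin with a test that the string is a vertex number with both extra bits 0, and repeat the program for the edge relation $q$ times. The result has $2^h=O(N)$ and $r=O(\log^2N)$. It has a closed run exactly when the graph has a closed walk with $q$ edges.

### 2) Embedding into a grid

Let $B=2^{\lceil h/d\rceil}$, and write a string $u$ as $d$ digits $u^{(1)},\dots,u^{(d)}$ in base $B$. In $\mathbb Z^{d+3}$, with unit vectors $e_0,\dots,e_{d+2}$, put

$$\varphi(u)=2\sum_{j=1}^du^{(j)}(e_j-e_0),\qquad v=2B(e_0+\dots+e_d)+e_{d+1}+e_{d+2}.$$

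The *level* of a point is the sum of its coordinates. Let $J$ be the level of $rv$.

For each $(u,u')\in R_t$, draw a *wire* of *stage* $t$ from $(t-1)v+\varphi(u)$ to $tv+\varphi(u')$, using steps $+e_j$. If $u'=u$, its first step is $e_{d+1}$ and its last is $e_{d+2}$. Otherwise these two are exchanged. The remaining steps are made in order of increasing $j$.

Within one stage, two wires of the same kind are translates by a vector with even coordinates. Interior points of wires of different kinds differ in the last two coordinates. In particular, distinct wires have disjoint interiors. Let $\Omega$ be the set of all lattice points on wires.

**Lemma 9.** *If $y$ and $y+e_j$ belong to $\Omega$, they are consecutive points of one wire.*

*Proof.* Suppose both are interior points, necessarily of the same stage. Their last two coordinates have the same sum, so these coordinates agree and the two wires are of the same kind. If $e_i$ is the step after $y$ on its wire, then $e_j-e_i$ has even coordinates. Hence $i=j$.

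If $y$ is an endpoint, then $y+e_j$ is the second point of a wire. The last two coordinates show that $e_j$ is the first step of that wire, so the wire starts at $y$. The case where $y+e_j$ is an endpoint is symmetric. □

### 3) Projection to the line

Put

$$R=6B(r+d),\qquad E=R^{d+3},\qquad A=10JE+1,\qquad\rho(y)=\sum_{j=0}^{d+2}y_jR^j.$$

The points $y$ and $y+e_j$, for $y\in\Omega$, have coordinates of absolute value less than $R/2$. On such points $\rho$ is injective and $|\rho|<E$. Define

$$a_j=A+2R^j,\qquad n'=4E+AJ+2\rho(rv),\qquad k=4E+J.$$

We consider paths from $0$ to $n'$ with $k$ steps, each of length 1 or of one of the *long* lengths $a_0,\dots,a_{d+2}$.

**Lemma 10.** *Every such path has exactly $rv_j$ steps of length $a_j$ for each $j$, and $4E$ steps of length 1.*

*Proof.* Let $y_j$ be the number of steps of length $a_j$. Computing $n'-k$ in two ways gives

$$(A-1)\sum_jy_j+2\rho(y)=(A-1)J+2\rho(rv).$$

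If $\sum_jy_j>J$, the left side is too large, since $2\rho(rv)<A-1$. If $\sum_jy_j<J$, it is too small, since then $2\rho(y)<2JE<A-1$. So $\sum_jy_j=J$ and $\rho(y)=\rho(rv)$.

The numbers $rv_j$ are the base-$R$ digits of $\rho(rv)$. Any other representation with nonnegative coefficients has a larger coefficient sum, because carrying lowers that sum. Hence $y=rv$. □

For $y\in\Omega$ let $\operatorname{pos}(y)=2E+A\cdot\operatorname{level}(y)+2\rho(y)$, so that a step $e_j$ becomes a step of length $a_j$. Call an integer *allowed* if it lies in $[0,4E]\cup[AJ,n']$, or equals $\operatorname{pos}(y)$ for some $y\in\Omega$ with $0<\operatorname{level}(y)<J$.

**Lemma 11.** *Some path from $0$ to $n'$ with $k$ steps visits only allowed integers if and only if the program has a closed run.*

*Proof.* Given a closed run from $u$, take unit steps to $\operatorname{pos}(\varphi(u))$, follow the wires of the run, and finish with unit steps. This path has $k$ steps and visits only allowed integers.

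Conversely, all allowed integers lie in the windows $[Ai,Ai+6E]$, $0\le i\le J$. Between allowed integers, a unit step stays in its window and a long step leads to the next one. For $0<i<J$, all allowed integers in window $i$ have the same parity, so no unit step occurs there.

Thus the path visits one point $\operatorname{pos}(y^i)$ in each of these windows. By injectivity of $\rho$, a step $a_j$ between two of them means $y^{i+1}=y^i+e_j$. By Lemma 9 the points $y^i$ trace a run $u_0,\dots,u_r$, with

$$y^1=\varphi(u_0)+e',\qquad y^{J-1}=rv+\varphi(u_r)-e'',\qquad e',e''\in\{e_{d+1},e_{d+2}\}.$$

Let the first and last long steps have lengths $a_j$ and $a_{j'}$. Lemma 10 gives $e_j+(y^{J-1}-y^1)+e_{j'}=rv$, that is,

$$\varphi(u_r)-\varphi(u_0)=e'+e''-e_j-e_{j'}.$$

The last two coordinates on the left vanish. This forces $e_j+e_{j'}=e'+e''$, and so $u_r=u_0$. □

### 4) Definition of the points

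Let $n=2n'$ and $\mathcal M=\{2,2a_0,\dots,2a_{d+2}\}$. For $0\le i\le n$, put $\chi_i=1$ if $i$ is even and $i/2$ is not allowed, and $\chi_i=0$ otherwise. Define

$$x_i=3i+\chi_i-\chi_{i-1}\qquad(1\le i\le n).$$

These are strictly increasing integers in $[1,3n]$.

All sizes are congruent to 2 modulo 4. So an edge $(i,j)$ on a path from 0 has even endpoints and an odd midpoint, where $\chi$ vanishes. Let $m=j-i$. For $p=1$, the weight is the sum of the upper half of the cluster minus that of the lower half:

$$U(i,j)=3w_m+\chi_i+\chi_j.$$

For $p=2$, expanding $\sum x_u^2-(\sum x_u)^2/m$ over $i<u\le j$ gives

$$U(i,j)=9w_m+\psi_j-\psi_i+3m(\chi_i+\chi_j)-\frac{(\chi_j-\chi_i)^2}m,$$

where $\psi_i=\sum_{u\le i}(x_u^2-9u^2)-3(2i+1)\chi_i$.

The terms $\psi$ telescope. By Lemma 10, the terms $w_m$ have the same sum on all paths with $k$ edges. The rest of the weight of an edge is zero if $\chi_i=\chi_j=0$, and positive otherwise. Thus $Z_X(k)$ is at least a known threshold, and by Lemma 11 it equals the threshold exactly when the program has a closed run.

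**Theorem 12.** *Let $p\in\{1,2\}$, $s\ge10$ and $\alpha<2-\frac{10}{s+1}$. Under the $k$-Cycle Hypothesis, no randomized algorithm solves RSC-1 with $\ell_p$-norm in $O(n^\alpha)$ time, even on instances with $|\mathcal M|=s$ and $X\subseteq\{1,\dots,3n\}$.*

*Proof.* We may assume $\alpha\ge1$. Take $d=s-4$. The instance above has

$$n=O(J^2E)=O\big((Br)^{d+5}\big)\le N^{(s+1)/(s-4)}(\log N)^{O(1)}$$

points, and is built within the last bound. Since $\alpha(s+1)/(s-4)<2$, an $O(n^\alpha)$ algorithm would detect $q$-cycles in $O(N^{2-\varepsilon})$ time for every fixed $q$, with $\varepsilon>0$ independent of $q$. This contradicts the hypothesis. □

## 6 Conclusions

For the $\ell_1$ and $\ell_2$-norm and polynomially bounded integer points, we have classified the problem of computing all optimal weights under a fixed finite set of sizes. It takes $O(n\log n)$ time for arithmetic progressions and has the exponent of $(\min,+)$-convolution for all other sets.

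When the $s$ sizes belong to the instance, the quadratic bound of [10] is optimal up to $O(1/s)$ in the exponent, assuming the $k$-Cycle Hypothesis. Under that hypothesis, a sufficiently large constant number of input sizes is therefore strictly harder than any fixed set of sizes.

Two gaps remain. For a single $k$ and a fixed set that is not a progression, we have placed the problem between MinTriple and MinConv, and we do not know whether their exponents agree. For large $s$, our bounds do not show that the factor $s$ in $O(n(ks+n))$ is needed.
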